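# Optimal Shrinkage of Singular Values at the Breakdown Point of Random Data Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank matrix $X$ is observed through the contamination model $Y=A\odot X+B$. Barash and Gavish found the optimal singular value shrinker when the contamination has bounded moments of all orders. We allow heavy tails and gross outliers. We first show that an explicit correction of their shrinker asymptotically matches the best possible coefficients on the singular vectors of $Y$, using only slightly more than two noise moments. We then find the optimal loss at the critical contamination level, where of order $\sqrt n$ entries are as large as the signal singular values. There each signal component splits among several singular vectors, with random weights whose limit law we identify. For power-law noise of any tail index below three, including infinite variance, the limiting mean square error has a closed form.

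## 1 Introduction

Let $X$ be an unknown $m$-by-$n$ matrix of low rank, with $m\le n$. We observe
$$Y=A\odot X+B=\sum_{k=1}^m y_k u_kv_k^\top ,$$
where $\odot$ is the entrywise product and the sum is a singular value decomposition (SVD). Suitable choices of $A$ and $B$ describe additive and multiplicative noise, missing entries, outliers and corrupt entries. Rescaling $Y$, we assume $\mathbb EA_{ij}=1$.

Suppose that the centered variables $\sqrt nB_{ij}$ have variance $\sigma^2$ and bounded moments, and that $m/n\to\beta$. Barash and Gavish [1] showed that the asymptotically best estimator $\sum_k\eta(y_k)u_kv_k^\top$ uses
$$\eta^*(y)=\frac1y\sqrt{\big(y^2-\sigma^2(1+\beta)\big)^2-4\beta\sigma^4}\quad\text{for } y>y_+:=\sigma(1+\sqrt\beta),$$
and $\eta^*(y)=0$ otherwise.

Their assumptions make every entry of $B$ negligible next to the singular values of $X$. An entry that is not negligible can create a singular value of its own, which $\eta^*$ mistakes for signal. We ask what shrinkage can achieve in the presence of many such entries.

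Our benchmark is the oracle that chooses arbitrary coefficients with knowledge of $X$. Its coefficients and loss are
$$d_k^*=u_k^\top Xv_k,\qquad L_n=\min_{d\in\mathbb R^m}\Big\|\sum_kd_ku_kv_k^\top-X\Big\|_F^2=\|X\|_F^2-\sum_k(d_k^*)^2 .$$
No shrinker or threshold has loss below $L_n$.

### 1.1 Overview of main results

**Theorem 1 (informal).** *Let $\widehat O$ consist of the entries of $Y$ that exceed $1/\log n$ in modulus. After clipping and a projection, the coefficients*
$$\eta^*(y_k)-u_k^\top\widehat Ov_k$$
*attain the oracle loss asymptotically. A noise moment of any order above two suffices.*

The second theorem is our main result.

**Theorem 2 (informal).** *Suppose that gross outliers occur with probability of order $n^{-3/2}$. A signal component that would produce one singular value $\rho$ under light tails is then shared among singular values close to $\rho$. Their optimal coefficients are $w_k\eta^*(\rho)$, with $\sum_kw_k=1$. The weights converge in law to the spectral weights of an explicit random matrix with a Poisson diagonal.*

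**Theorem 3 (informal).** *If the light-tailed part of the noise is negligible, a component with singular value $x$ contributes $x^2\Psi(\kappa)$ to the optimal mean square error, where $\kappa$ is explicit and*
$$\Psi(\kappa)=\kappa e^{\kappa^2/2}\int_\kappa^\infty e^{-t^2/2}\,dt .$$

Without gross outliers, $\widehat O=0$ and there is a single weight, so we recover the shrinker and the loss of [1]. Here are two examples outside that setting.

1. **Noise, missing entries and gross outliers.** To centered noise of size $n^{-1/2}$ with four moments, add an independent outlier with probability $\lambda n^{-3/2}$, drawn from a positive Lipschitz density. Then delete a fixed fraction of the entries at random. Theorems 1 and 2 give the optimal coefficients and loss for every $\lambda\ge0$.

2. **Power-law noise.** Let $B_{ij}=n^{-3/(2\alpha)}N_{ij}$, where $N_{ij}$ is symmetric and $\mathbb P(|N_{ij}|>t)=t^{-\alpha}$ for $t\ge1$. Theorem 2 applies for all $0<\alpha\le3$. If $\alpha<3$ and $X$ has Haar singular vectors and singular values $x_l$, then
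$$\mathbb EL_n\to\sum_l x_l^2\,\Psi\Big(\alpha\sqrt{\beta(1+\beta)}\;x_l^{-\alpha}\Big).$$
As $x_l$ ranges from $0$ to $\infty$, its relative error passes from $1$ to $0$. In units of $N_{ij}$, this whole transition occurs at signal level $n^{3/(2\alpha)}$, far below the largest noise entry, which has order $n^{2/\alpha}$.

### 1.2 Related Work

**Shrinkage.** The shrinker $\eta^*$ comes from [2–4] and rests on the spiked-matrix formulas of [5]. Extensions treat linearly transformed data [6] and non-Gaussian noise at finite or extensive rank [7, 8].

**Heavy tails.** The classical spiked phase transition is known under fourth-moment conditions in great generality [9]. At tail index four, Diaconu [10] and Han [11] found random limits for the extreme eigenvalues. Auddy and Yuan [12] showed that for $2<\alpha<4$ the leading singular vector fails below signal level $n^{2/\alpha}$. These results concern the top of the spectrum, whereas in our setting of order $\sqrt n$ singular values can lie above the informative ones. We know of no earlier limit law for the overlaps or the optimal loss in this regime.

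Estimators that do not keep the singular vectors of $Y$, such as those of [7, 12, 13], are not bound by $L_n$. Like [1], we study what can be obtained from the SVD of $Y$ itself.

**Methods.** Our limit matrix is a critical Rosenzweig–Porter matrix [14] with one distinguished site. For $\sigma=0$ it is a relative of the Šeba process, which Aizenman, Shamis and Warzel [15] used to describe resonances on the complete graph. The stable law behind Theorem 3 goes back to Anderson [16]. We borrow the use of spectral measures for spikes from Noiry [17]. The combination of resampling with the universality theorem of [18] follows Han [11]. Resolvent estimates on growing subspaces are also the basis of [19].

## 2 A Model for Contamination with Gross Outliers

The pairs $(A_{ij},B_{ij})$ are i.i.d., with a law that may depend on $n$. The two members of a pair may be dependent, as they are for missing entries.

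- **C1.** $\mathbb EA_{11}=1$ and $\mathbb EA_{11}^8\le C$.

- **C2.** For some $p\in(2,3)$,
$$\mathbb E\min(|B_{11}|,1)^p\le Cn^{-p/2},\qquad n\,\mathbb E[B_{11};|B_{11}|\le1]\to0,\qquad \sqrt nB_{11}\Rightarrow\xi .$$
We put $\sigma^2=\mathbb E\xi^2$ and allow $\sigma=0$.

The next condition is needed only for the limit law. It refers to the signal singular values $x_l$.

- **C3.** The law of $B_{11}$ is the sum of $n^{-3/2}f_n(t)\,dt$, with $f_n\ge0$, and a positive measure giving mass $o(n^{-2})$ to $\{|t|>\epsilon\}$ for every $\epsilon>0$. On each such set, $f_n$ is bounded in $L^1$ and $L^\infty$, uniformly in $n$. In a fixed neighbourhood of each $\pm x_l$,
$$|f_n(t)-f_n(t')|\le C|t-t'|f_n(t).$$
Finally, $f_n(\pm x_l)\to f(\pm x_l)$.

Light-tailed noise satisfies C3 with $f_n=0$. Example 2 has $f(t)=\frac\alpha2|t|^{-\alpha-1}$, with $\sigma=0$ for $\alpha<3$ and $\sigma^2=3$ for $\alpha=3$.

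## 3 Signal Model

- **A1.** $m/n\to\beta\in(0,1]$.
- **A2.** $X=\sum_{l=1}^rx_l\tilde u_l\tilde v_l^\top$ is an SVD, with fixed $x_1>\dots>x_r>0$.
- **A3.** $\|\tilde u_l\|_\infty+\|\tilde v_l\|_\infty=O(n^{-c_0})$ for some $c_0>0$.

For the limit law we also assume:

- **A4.** The empirical distributions of the coordinates of $\sqrt n\tilde u_l$ and $\sqrt n\tilde v_l$ have bounded $p$-th moments. They converge to the laws of variables $\mathsf u_l$ and $\mathsf v_l$, which we take independent.

We take $X$ deterministic. Random signals independent of $(A,B)$ are covered by conditioning. For Haar singular vectors, $\mathsf u_l\sim N(0,1/\beta)$ and $\mathsf v_l\sim N(0,1)$.

Let $r_+$ be the number of $x_l$ above $\sigma\beta^{1/4}$. For $l\le r_+$ the classical location and overlaps are given by
$$\rho_l^2=\frac{(x_l^2+\sigma^2)(x_l^2+\beta\sigma^2)}{x_l^2},\qquad c_l^2=\frac{x_l^4-\beta\sigma^4}{x_l^4+\beta\sigma^2x_l^2},\qquad \tilde c_l^2=\frac{x_l^4-\beta\sigma^4}{x_l^4+\sigma^2x_l^2}.$$
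They satisfy $\eta^*(\rho_l)=x_lc_l\tilde c_l$.

## 4 Main Results

**Definition 1 (corrected shrinker).** Fix any $\bar x\ge\sum_lx_l$, and put $\widehat O_{ij}=Y_{ij}\mathbf 1\{|Y_{ij}|>1/\log n\}$. Let $d_k$ be $\eta^*(y_k)-u_k^\top\widehat Ov_k$, clipped to $[-\eta^*(y_k),\eta^*(y_k)]$. Let $\hat d$ be the Euclidean projection of $d$ onto the $\ell^1$ ball of radius $\bar x$, and set $\widehat X=\sum_k\hat d_ku_kv_k^\top$.

**Theorem 1.** *Under C1–C2 and A1–A3, $\|\widehat X-X\|_F^2-L_n\to0$ in probability and in mean.*

**Definition 2 (limit matrix).** Fix $l\le r_+$ and drop the index $l$. Let $(D_a,s_a)_{a\ge1}$ be a Poisson process on $\mathbb R\times\{\pm1\}$ with intensity $\beta f(sx)\,dD$, listed by increasing $|D_a|$. Take copies $\mathsf u_a,\mathsf v_a,\xi_{ab}$ of $\mathsf u,\mathsf v,\xi$ and standard normal variables $\zeta_{ab}$, all independent. Define a symmetric array by $\mathbb H_{00}=0$ and, for $1\le a<b$,
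$$\begin{aligned}
\mathbb H_{aa}&=c\tilde cD_a,\\
\mathbb H_{0a}&=\tfrac12\Big(xc\tilde c\,(\mathsf u_a+s_a\mathsf v_a)+\sigma\sqrt{c^2+\tilde c^2}\;\zeta_{0a}\Big),\\
\mathbb H_{ab}&=\tfrac12\Big(c\tilde c\,(s_b\xi_{ab}+s_a\xi_{ba})+\sigma\sqrt{c^2+\tilde c^2-2c^2\tilde c^2}\;\zeta_{ab}\Big).
\end{aligned}$$
Let $\mathbb H_K$ be its restriction to $\{0\}\cup\{a:|D_a|\le K\}$. Let $\mathbf w_K$ list the squared $0$-th coordinates of the unit eigenvectors of $\mathbb H_K$ in decreasing order, padded with zeros.

Fix disjoint closed intervals $I_l\subset(y_+,\infty)$ of positive length, centered at $\rho_l$.

**Theorem 2.** *Assume C1–C3 and A1–A4. For $l\le r_+$ and $y_k\in I_l$ put $w_k=\langle u_k,\tilde u_l\rangle^2/c_l^2$. For each $l\le r_+$ the following hold.*

1. *As $K\to\infty$, $\mathbf w_K$ converges in law in $\ell^1$ to a random probability vector $\mathbf w^{(l)}$. As $n\to\infty$, the decreasing rearrangement of $(w_k:y_k\in I_l)$ has the same limit.*
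2. *$\sum_{y_k\in I_l}|d_k^*-w_k\eta^*(\rho_l)|\to0$ in probability.*
3. *If $\sigma>0$ and $f(x_l)+f(-x_l)>0$, then $0<\|\mathbf w^{(l)}\|_2<1$ almost surely.*

*Moreover,*
$$\lim\mathbb EL_n=\lim\mathbb E\|\widehat X-X\|_F^2=\sum_{l\le r}x_l^2-\sum_{l\le r_+}\eta^*(\rho_l)^2\,\mathbb E\|\mathbf w^{(l)}\|_2^2 .$$

In the situation of part 3, the optimal mean loss lies strictly between the loss in [1] and that of the zero estimator.

**Theorem 3.** *In Theorem 2 let $\sigma=0$, and put*
$$\kappa_l=\sqrt{\pi/2}\;\beta x_l\sum_{s=\pm1}f(sx_l)\,\mathbb E|\mathsf u_l+s\mathsf v_l| .$$
*Then, for bounded measurable $F$ and a standard normal $\zeta$,*
$$\mathbb E\sum_kw_k^{(l)}F(w_k^{(l)})=\mathbb EF\Big(\frac{\zeta^2}{\zeta^2+\kappa_l^2}\Big).$$
*In particular, $\mathbb EL_n\to\sum_lx_l^2\Psi(\kappa_l)$.*

## 5 Estimating the Noise Level

The median-matching estimate of $\sigma$ used in [1] remains consistent. Indeed, by (2) below, $Y$ differs from a matrix obeying the Marchenko–Pastur law by a term of rank $o(n)$ and a term of norm $o(1)$. Since $\eta^*(y)$ is continuous in $\sigma$ uniformly in $y$, Theorem 1 holds with this estimate in place of $\sigma$.

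## 6 Proofs

Unless stated otherwise, limits and $o(\cdot)$ terms for random quantities are in probability. Constants $C$ depend only on the model.

A calligraphic letter denotes the symmetric dilation of a matrix, as in $\mathcal Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. We call its $m+n$ indices *sites*, and regard $\tilde u_l,\tilde v_l$ as vectors on the sites by padding with zeros. The vector $\psi_k=(u_k,v_k)/\sqrt2$ is an eigenvector of $\mathcal Y$ with eigenvalue $y_k$.

Let $\pi_1,\pi_2$ be the symmetrized Marchenko–Pastur laws whose Stieltjes transforms solve
$$g_1=-\frac1{z+\sigma^2g_2},\qquad g_2=-\frac1{z+\beta\sigma^2g_1}.$$
Put $\Pi(z)=\operatorname{diag}(g_1I_m,g_2I_n)$ and $g=g_1g_2$. Then $z^2g=(1+\sigma^2g)(1+\beta\sigma^2g)$. For $y>y_+$ both $g_1(y)$ and $g_2(y)$ are negative, and direct calculation gives
$$\eta^*(y)=-\frac{2g(y)}{g'(y)},\quad g(\rho_l)=x_l^{-2},\quad c_l^2=\eta^*(\rho_l)|g_1(\rho_l)|,\quad \tilde c_l^2=\eta^*(\rho_l)|g_2(\rho_l)|.\tag{1}$$

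### 6.1 Fundamental lemmas

By C2 there is $\nu>0$ with $\mathbb P(|B_{11}|>n^{-\nu})\le Cn^{-1-\nu}$. Call such entries *large*, and let $S$ be the set of sites they touch. Then $|S|=o(n)$, and the signal vectors have mass $o(1)$ on $S$. By a union bound, with probability tending to one each row and column has at most $k_0$ large entries, for a constant $k_0$. A matrix supported on the large entries then has norm at most $k_0$ times its largest absolute entry.

Form $B^\flat$ by replacing each large entry with an independent draw conditioned not to be large. Put $Z=B^\flat-\mathbb EB^\flat$ and $O=B-B^\flat$. The matrix $Z$ is independent of the positions and values of the large entries. By C2,
$$|Z_{ij}|\le2n^{-\nu},\qquad n\operatorname{Var}Z_{11}\to\sigma^2,\qquad \|\mathbb EB^\flat\|\to0 .$$
Expanding the trace of a fourth power gives
$$\mathbb E\|A\odot X-X\|^4\le C\sum_i\|X_{i\cdot}\|^4+C\sum_j\|X_{\cdot j}\|^4=O(n^{-2c_0}).$$
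Let $\widetilde X$ be obtained from $X$ by setting its singular vectors to zero on $S$ and orthonormalizing them again. Then
$$Y=Z+V+\Delta,\qquad V=\widetilde X+O,\qquad\|\Delta\|\to0.\tag{2}$$
The dilations of $\widetilde X$ and $O$ have orthogonal ranges. Write $R(z)=(\mathcal Z-z)^{-1}$.

**Lemma 1.** *Let $Q=Q_1\oplus Q_2$ be an orthogonal projection of rank $o(n)$, independent of $Z$. Let $h$ be continuous near $[-y_+,y_+]$, and let $\tau>0$. With probability $1-O(n^{-2})$, we have $\|Z\|\le y_++\tau$ and*
$$\Big\|Qh(\mathcal Z)Q-\Big(\int h\,d\pi_1\Big)Q_1\oplus\Big(\int h\,d\pi_2\Big)Q_2\Big\|\le\tau .$$

*Proof.* Let $Z^g$ be Gaussian with the same entry variance as $Z$. For $Z^g$, the norm bound and the Marchenko–Pastur approximation fail with exponentially small probability. Given the singular values, a quadratic form in $h(\mathcal Z^g)$ is a Lipschitz function of two independent uniform unit vectors. Concentration on the sphere and a net of size $e^{o(n)}$ prove the lemma for $Z^g$.

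We use the following case of the spectrum universality theorem of [18]. For any deterministic symmetric $\Lambda$, the Hausdorff distance between the spectra of $\Lambda+\mathcal Z$ and $\Lambda+\mathcal Z^g$ is at most
$$C\big(n^{-1/2}t^{1/2}+n^{-\nu/3}t^{2/3}+n^{-\nu}t\big)$$
with probability at least $1-2ne^{-t}$. Take $t=\log^2n$. The choice $\Lambda=0$ gives the norm bound.

Fix $E>y_+$ and put $\Lambda=-\Pi(E)^{-1}Q\ge0$. The number $1/s$ is an eigenvalue of $-\Lambda^{1/2}R(E)\Lambda^{1/2}$ on the range of $Q$ exactly when $E$ is an eigenvalue of $\mathcal Z+s\Lambda$. All such $s$ lie in a fixed compact subset of $(0,\infty)$.

For $Z^g$ they all lie within $\tau/2$ of $1$. By the Woodbury identity, $E$ therefore stays a fixed distance from the spectrum of $\mathcal Z^g+s\Lambda$ for $s$ in this compact set with $|s-1|\ge\tau$. Universality on a finite net of values of $s$ transfers this to $Z$. This proves the claim for $h(\lambda)=(\lambda-E)^{-1}$. Linear combinations of these functions approximate any $h$ uniformly near $[-y_+,y_+]$. ∎

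From now on $Q$ projects onto the span of the sites in $S$ and the singular vectors of $\widetilde X$, so that $\mathcal V=Q\mathcal VQ$.

**Lemma 2.** *The spectral measures of $\tilde u_l$ and $\tilde v_l$ with respect to $\mathcal Y$ converge weakly. If $l>r_+$, the limits are supported in $[-y_+,y_+]$. If $l\le r_+$, their only mass outside this interval consists of atoms at $\pm\rho_l$, of sizes $c_l^2/2$ and $\tilde c_l^2/2$ respectively. The limit for $\tilde u_l$ has no atom in $[-y_+,y_+]$.*

*Proof.* Fix $z$ with $\operatorname{Im}z>0$. On the range of $Q$,
$$Q(\mathcal Z+\mathcal V-z)^{-1}Q=\big((QRQ)^{-1}+\mathcal V\big)^{-1}=(\Pi^{-1}+\mathcal V)^{-1}+o(1),$$
by Lemma 1 and because both outer inverses have norm at most $1/\operatorname{Im}z$. So the limiting transforms are $g_1/(1-x_l^2g)$ and $g_2/(1-x_l^2g)$. Their poles outside the bulk and their residues follow from (1).

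The last assertion is immediate for $\sigma=0$. For $\sigma>0$ the first transform equals $-(1+\sigma^2g)/(z(1-x_l^2g))$. The function $g$ is continuous up to the real axis, with $g(0)=-\sigma^{-2}$, so there is no atom at zero. In $[-y_+,y_+]$ the factor $1-x_l^2g$ vanishes only at the endpoints, and only if $x_l=\sigma\beta^{1/4}$. It then vanishes like a square root, which produces no atom. ∎

**Lemma 3.** *Uniformly in $K\ge2$,*
$$\mathbb E\|(\mathbb H_K-i)^{-1}\|_F^2\le C,\qquad \mathbb E\|(\mathbb H_K-i)^{-1}\|_*\le C\log K,$$
*where $\|\cdot\|_*$ is the nuclear norm. For $M\ge1$, the probability that two eigenvalues of $\mathbb H_K$ in $[-M,M]$ are within distance $\tau$ is at most $CM\tau$.*

*Proof.* Consider a fixed symmetric matrix plus independent diagonal entries, and let $\varrho$ be the sum of the suprema of their densities. The Wegner and Minami estimates [20–22] state that the number $N(J)$ of eigenvalues in an interval $J$ satisfies
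$$\mathbb EN(J)\le C\varrho|J|,\qquad \mathbb P(N(J)\ge2)\le C\varrho^2|J|^2 .$$

Let $U$ be independent and uniform on $[-1,1]$. Compare $\mathbb H_K+UI$ with the matrix whose $00$ entry is $U$ and whose other diagonal entries form the Poisson process on $[-c\tilde cK-1,c\tilde cK+1]$. Given $U$, the first is the second conditioned to have no points in a set of length two. Its law is therefore at most a constant times the law of the second.

In the second matrix, list the points in random order and condition on their number and on the off-diagonal entries. The diagonal entries are then independent and uniform, with $\mathbb E\varrho^2\le C$. Summing the two estimates over intervals gives the claims. For the nuclear norm, the eigenvalues outside $[-K,K]$ contribute $O(1)$ in mean, since the expected dimension is $O(K)$. ∎

The next lemma is the core of the paper. It is proved in Section 6.3.

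**Lemma 4.** *Assume the hypotheses of Theorem 2, fix $l\le r_+$, and drop the index $l$. For every small $\delta>0$ there are a random number $\theta$ and a random unit vector $\psi$ with*
$$\|(\mathcal Y-\rho)\psi\|\to0,\qquad\langle\psi,\tilde u\rangle\to c/\sqrt2,\qquad\langle\psi,\tilde v\rangle\to\tilde c/\sqrt2 .\tag{3}$$
*For every $K$ there are also a symmetric matrix $H_{n,K}\Rightarrow\mathbb H_K$ and a matrix $\Phi$ with orthonormal columns $\phi_0=\psi,\phi_1,\dots$ with the following property. Put*
$$\mathcal H=\sqrt n(\mathcal Y-\theta),\qquad \mathcal E_M=(\mathcal H-iM)^{-1}-\Phi(H_{n,K}-iM)^{-1}\Phi^\top .$$
*For each $\tau>0$, all $K\ge K(\tau)$, all $\delta\le\delta(\tau)$ and each $M\in[1,K^{2/3}]$,*
$$\limsup_n\mathbb P\Big(\|\mathcal E_M\|+M^2\max_{j\le1}|\phi_j^\top\mathcal E_M\phi_j|>\tau\Big)\le\tau .$$
*The index $j=1$ is omitted when $\Phi$ has one column.*

### 6.2 Proofs of the theorems

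**Proof of Theorem 1.** By Lemma 2, the term $x_l\langle u_k,\tilde u_l\rangle\langle v_k,\tilde v_l\rangle$ of $d_k^*$ is negligible unless $l\le r_+$ and $y_k$ is close to $\rho_l$. In that case its modulus is at most $x_lc_l\tilde c_l+o(1)$. Hence, uniformly in $k$,
$$|d_k^*|\le\eta^*(y_k)+o(1).\tag{4}$$

Fix $\tau>0$. We claim that $u_k^\top Vv_k=\eta^*(y_k)+o(1)$ uniformly over $y_k\ge y_++\tau$. First let $y_k$ be bounded, and put $h=(h_1,h_2)=\mathcal V\psi_k$. By (2), $h$ is bounded and $\psi_k=-R(y_k)h+o(1)$. Lemma 1 holds for $R(y)$ and $R(y)^2$ uniformly on compact sets of $y>y_+$, by equicontinuity. Pairing $\psi_k$ with $(h_1,0)$, with $(0,h_2)$ and with itself gives
$$\tfrac12u_k^\top Vv_k=-g_1\|h_1\|^2+o(1)=-g_2\|h_2\|^2+o(1),\qquad 1=g_1'\|h_1\|^2+g_2'\|h_2\|^2+o(1).\tag{5}$$
Thus $u_k^\top Vv_k=-2g/g'+o(1)$, which is the claim by (1).

For large $y_k$, we have $\|(I-Q)\psi_k\|\le C/y_k$, and $\|Q\mathcal ZQ\|\to0$ by Lemma 1. So $u_k^\top Vv_k=y_k+O(1/y_k)+o(1)$. Since $\eta^*(y)=y+O(1/y)$, the claim follows.

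Next, $\max_{ij}|A_{ij}X_{ij}|=o(1/\log n)$. With probability tending to one, $\widehat O-O$ is therefore supported on the large entries and has entries $O(1/\log n)$. Hence $\|\widehat O-O\|\to0$.

For $y_k\ge y_++\tau$, the claim and (4) now give $d_k=d_k^*+o(1)$. For smaller $y_k$, both numbers have modulus at most $\eta^*(y_++\tau)+o(1)$. Letting $\tau\to0$ gives $\|d-d^*\|_\infty\to0$. Since $\|d^*\|_1\le\bar x$, the projection inequality yields
$$\|\widehat X-X\|_F^2-L_n=\|\hat d-d^*\|_2^2\le\langle d-d^*,\hat d-d^*\rangle\le2\bar x\|d-d^*\|_\infty\to0 .$$
The left side is bounded, so it also converges in mean. ∎

**Proof of Theorem 2.** Fix a small $\varepsilon>0$.

*No weight escapes to infinity.* Take $K=M_0^{3/2}$. Rows $0$ and $1$ of $\mathbb H_K$ have squared norm $O_P(K)$. By the Schur complement formula, as $M_0\to\infty$,
$$\big((\mathbb H_K-iM_0)^{-1}\big)_{jj}=\big(-iM_0+O_P(\sqrt{M_0})\big)^{-1},\qquad j\le1 .$$
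Take imaginary parts and apply Lemma 4. For one large $M_0$, all small $\delta$ and all large $n$,
$$\phi_j^\top M_0^2(\mathcal H^2+M_0^2)^{-1}\phi_j\ge1-\varepsilon/2,\qquad j\le1,$$
with probability at least $1-\varepsilon$. On this event the spectral measure of $\phi_j$ for $\mathcal H$ has mass at most $\varepsilon$ outside $[-M_0,M_0]$.

*Matching eigenvectors.* By Lemma 3 there is a gap $\tau_0>0$, independent of $K$, that separates the eigenvalues of $\mathbb H_K$ in $[-M_0-2,M_0+2]$ with probability at least $1-\varepsilon$. Apply Lemma 4 again, with $M=1$ and with $\tau$ small in terms of $M_0,\tau_0,\varepsilon$.

The two matrices compared in $\mathcal E_1$ are normal. Contour integration therefore matches each eigenvalue of $\mathcal H$ in $[-M_0,M_0]$ with a distinct eigenvalue of $H_{n,K}$. The corresponding spectral projections have rank one and differ by at most $C(M_0,\tau_0)\tau$. There are at most $C(M_0,\tau_0)$ such eigenvalues, and they carry all but $\varepsilon$ of the mass of $\psi$.

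So, with probability $1-O(\varepsilon)$, the ranked sequence $(\langle\psi_k,\psi\rangle^2)_k$ is within $O(\varepsilon)$ in $\ell^1$ of the ranked weights of $H_{n,K}$. The latter converge in law to $\mathbf w_K$, because $\mathbb H_K$ has simple spectrum almost surely.

*Identifying the weights.* Let $P$ be the spectral projection of $\mathcal Y$ on $I_l$. By (3), $P\psi=\psi+o(1)$, and by Lemma 2, $\|P\tilde u\|^2\to c^2/2$. Expanding the square gives $\|P\tilde u-c\psi/\sqrt2\|\to0$. Likewise $\|P\tilde v-\tilde c\psi/\sqrt2\|\to0$, while $P$ asymptotically annihilates the other signal vectors. By Cauchy–Schwarz,
$$\sum_{y_k\in I_l}\Big(\big|w_k-\langle\psi_k,\psi\rangle^2\big|+\big|d_k^*-xc\tilde c\,\langle\psi_k,\psi\rangle^2\big|\Big)\to0 .$$
This proves part 2.

The $w_k$ do not depend on $\delta$. We have thus shown that the Prokhorov distance between the law of the ranked $w_k$ and the law of $\mathbf w_K$ vanishes as first $n\to\infty$ and then $K\to\infty$. Both families of laws are therefore Cauchy and have a common limit. This proves part 1.

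Outside the intervals $I_l$ we have $\max_k|d_k^*|\to0$ by Lemma 2. Since $\|d^*\|_1$ is bounded, these indices contribute $o(1)$ to $\sum_k(d_k^*)^2$. The loss formula follows by bounded convergence and Theorem 1.

*Part 3.* Now $\phi_1$ exists with probability tending to one as $K\to\infty$. The first step, for $j=0$ and $j=1$, gives two eigenvalues of $\mathcal H$ in $[-M_0,M_0]$. Hence, for all large $K$ and with probability $1-O(\varepsilon)$, the interval $J=[-M_0-1,M_0+1]$ contains two eigenvalues of $\mathbb H_K$ and all but $O(\varepsilon)$ of its weight.

Delete index $0$ from $\mathbb H_K$, and let $\chi$ be a unit eigenvector of this minor whose eigenvalue is closest to zero. By interlacing, that eigenvalue lies in $J$. The eigenvector equation shows that every weight $w$ located in $J$ satisfies
$$w^{-1}-1\ge|J|^{-2}\Big(\sum_a\mathbb H_{0a}\chi_a\Big)^2 .$$
The sum contains an independent Gaussian term of fixed positive variance. So the largest weight exceeds $1-t$ with probability at most $O(\varepsilon)+C|J|\sqrt t$. Let $K\to\infty$, then $t\to0$, then $\varepsilon\to0$. ∎

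**Proof of Theorem 3.** Here $c=\tilde c=1$ and $\mathbb H_{ab}=0$ for distinct $a,b\ge1$. Put $h_a=\mathbb H_{0a}$ and
$$\mathsf S_K(z)=\sum_{|D_a|\le K}\frac{h_a^2}{D_a-z}.$$
The spectral measure of $\mathbb H_K$ at index $0$ has transform $-1/(z+\mathsf S_K(z))$.

Since $\mathbb Eh_a^2<\infty$, the sum $\sum_a(h_a^2+h_a^4)/D_a^2$ is almost surely finite. The signs of the $D_a$ are independent and symmetric, so $\mathsf S_K$ converges almost surely, locally uniformly off its poles. The limit $\mathsf S$ satisfies $\mathsf S(iM)/M\to0$ as $M\to\infty$. It is stationary under real translations, because a fixed shift of the window changes $\mathsf S_K$ by $o(1)$.

Thus $-1/(z+\mathsf S(z))$ is the transform of a purely atomic probability measure. By the theorems of Hurwitz and Scheffé, $\mathbf w^{(l)}$ lists its masses. These are the numbers $w(E)=1/(1+\mathsf S'(E))$ at the roots of $E+\mathsf S(E)=0$.

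The change of variables $t=E+\mathsf S(E)$ gives
$$\int_{\mathbb R}\ \sum_{E\in[0,1]:\,E+\mathsf S(E)=t}w(E)F(w(E))\,dt=\int_0^1F(w(E))\,dE .$$
By stationarity, the roots at level $t$, with their weights, are distributed as the roots at level $0$ translated by $t$. Taking expectations,
$$\mathbb E\sum_kw_k^{(l)}F(w_k^{(l)})=\mathbb EF\big(1/(1+\mathsf S'(0))\big).$$

Campbell's formula and $\int_{\mathbb R}(1-e^{-b/D^2})\,dD=2\sqrt{\pi b}$ give $\mathbb Ee^{-t\mathsf S'(0)}=e^{-\kappa_l\sqrt{2t}}$. Hence $\mathsf S'(0)$ has the law of $\kappa_l^2/\zeta^2$. Finally, take $F(w)=w$ and use $\mathbb E[\kappa^2/(\zeta^2+\kappa^2)]=\Psi(\kappa)$. ∎

### 6.3 Proof of Lemma 4

We delete the rows and columns of the outliers whose size is close to $x$. What remains has an isolated signal eigenvalue. We then restore those outliers one at a time, starting with the ones closest to resonance. Constants $C$ below do not depend on $\delta$, $K$ or $M$.

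**Step 1: deleting the resonant entries.** Put $\epsilon=\delta^3$. Call an entry *resonant* if $\big||B_{ij}|-x\big|\le\delta$ and all other entries of $B$ in its row and column have modulus at most $\epsilon$. Index these entries by $a$, with positions $(i_a,j_a)$ and values $s_at_a$, where $s_a=\pm1$ and $t_a>0$. Let $T$ be the set of their sites. A subscript $0$ on $Y,Z,V,O,R$ refers to the minor with $T$ deleted.

Let $\mathcal F$ be generated by the positions of the entries exceeding $\epsilon$, the positions and signs of the resonant entries, and all variables in this minor. We discard the event, of probability $o(1)$, that an entry exceeding $\epsilon$ comes from the second measure in C3.

Given $\mathcal F$, the remaining entries are independent. Each $t_a$ has a density $\varphi_a$ on $[x-\delta,x+\delta]$ proportional to $f_n(s_a\,\cdot)$. The others are conditioned on $|B_{ij}|\le\epsilon$.

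By Hölder's inequality,
$$\mathbb E\sum_{ij}A_{ij}^2X_{ij}^2\mathbf 1\{|B_{ij}|>\epsilon\}=O(n^{-9/8}).$$
We may therefore replace each $Y_{i_aj_a}$ by $s_at_a$, which changes $\mathcal H$ by $o(1)$ in norm.

Put $\mu_a=1+\sqrt n\|X_{i_a\cdot}\|+\sqrt n\|X_{\cdot j_a}\|$. By A4 and C3,
$$\mathbb E\sum_a\mu_a^p\le C\delta\sqrt n .\tag{6}$$
Let $W$ be $\sqrt n$ times the two columns of $\mathcal Y$ at the sites of $a$, restricted to any set of other sites. Given $\mathcal F$, its entries are independent with $L^p$ norms at most $C\mu_a$, and $\|\mathbb EW\|\le C\mu_a$. For fixed complex $h$ and $\Xi$, the Marcinkiewicz–Zygmund inequality gives the first of the bounds
$$\|h^\top W\|_{L^p}\le C\mu_a\|h\|,\qquad\|\Xi W\|_{L^p}\le C\mu_a\|\Xi\|_F,\qquad\|W^\top\Xi W\|_{L^{p/2}}\le C\mu_a^2\|\Xi\|_* .\tag{7}$$
The other two follow from the SVD of $\Xi$ and Minkowski's inequality.

**Step 2: the minor has an isolated signal eigenvalue.** Choose $\epsilon_n\to0$ so slowly that $\epsilon_n\ge n^{-\nu}$ and $\mathbb P(|B_{11}|>\epsilon_n)\le n^{-3/2}\log n$. Up to an error of norm $o(1)$, $O_0$ consists of the entries of $B$ in the minor that exceed $\epsilon_n$.

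View these entries as edges between sites. The expected number of connected triples of edges is $O(n^{-1/2}\log^3n)$. So each component is a single edge or a two-edge star, and its singular value is the Euclidean norm of its entries.

A component with at most one entry above $\epsilon$ has singular value at distance at least $\delta/2$ from $x$, since resonant entries were deleted. By C3, the expected number of stars with both entries above $\epsilon$ and singular value within $\delta'$ of $x$ is $O_\epsilon(\delta')$. Hence the distance from $x$ to the singular values of $O_0$ is bounded away from zero in probability. Work on the event that it is at least $\delta'$, where $\delta'>0$ is fixed but arbitrarily small.

Lemmas 1 and 2 apply to the minor, because $T\subset S$ is independent of $Z$. Let $\mathcal Y_0\psi=E\psi$ with $\|\psi\|=1$ and $|E-\rho|$ at most a small multiple of $\delta'$. With $h=\mathcal V_0\psi$, we have as before
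$$\psi=-R_0(E)h+o(1),\qquad (I+\Pi(E)\mathcal V_0)Q\psi=o(1).$$

The matrix $I+\Pi\mathcal V_0$ splits into $2\times2$ blocks with determinants $1-t^2g(E)$, one for each singular value $t$ of $V_0$. On all blocks other than the one for $x$, the matrix $\mathcal V_0(I+\Pi\mathcal V_0)^{-1}$ is uniformly bounded. Thus $h$ is within $o(1)$ of the span of $\tilde u,\tilde v$, and the block for $x$ must be asymptotically singular. Its kernel and the normalization (5) give, up to sign,
$$E=\rho+o(1),\qquad h=\frac{x}{\sqrt2}(\tilde c\tilde u+c\tilde v)+o(1),\qquad Q\psi=\frac{c\tilde u+\tilde c\tilde v}{\sqrt2}+o(1).$$

This determines $\psi$ up to sign and $o(1)$, so there is at most one such eigenpair. By Lemma 2 there is one, which we call $(\theta,\psi)$. Applying Lemma 1 to the span of $\tilde u,\tilde v$ and one site, with a union bound over sites, gives $\|\psi\|_\infty\to0$. Extend $\psi$ by zero on $T$. By (6) and (7), $\|(\mathcal Y-\theta)\psi\|^2=O_P(n^{-1/2})$. This proves (3).

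**Step 3: the distance of an outlier from resonance.** Let $\Gamma_z$ be the resolvent of $\mathcal Y_0$ on $\psi^\perp$, extended by zero, and put $\Gamma=\Gamma_\theta$. Step 2 gives $\|\Gamma\|=O_P(1)$. Also
$$\Gamma=(I-\psi\psi^\top)R_0(\theta)-\Gamma(\mathcal Y_0-\mathcal Z_0)R_0(\theta).$$
Hence $\Gamma-R_0(\rho)$ is the sum of two $\mathcal F$-measurable matrices. One has norm $o(1)$. The other has norm $O_P(1)$ and rank $O_P(\sqrt n\log n)$.

Let $J_a$ and $Z_a$ be the two columns of $\mathcal Y$ and $\mathcal Z$ at the sites of $a$, restricted to $T^c$. Then $\max_a\|J_a-Z_a\|\le C\epsilon+o(1)$. Since $\sqrt n\,(n^{-1/2}\log n)^{p/2}\to0$, (6) and (7) give
$$\max_a\|(\Gamma-R_0(\rho))J_a\|\to0 .$$
Apply Lemma 1 to the Schur identity
$$(R(E)_{TT})^{-1}=\mathcal Z_{TT}-E-\mathcal Z_{TT^c}R_0(E)\mathcal Z_{T^cT}$$
and to its derivative at $E=\rho$. Uniformly in $a$, with $g_1,g_2$ evaluated at $\rho$, we obtain
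$$\begin{aligned}
C_a:=-\theta I-J_a^\top\Gamma J_a&=\operatorname{diag}(1/g_1,1/g_2)+O(\epsilon)+o(1),\\
I+J_a^\top\Gamma^2J_a&=\operatorname{diag}(g_1'/g_1^2,g_2'/g_2^2)+O(\epsilon)+o(1).
\end{aligned}\tag{8}$$
The $O(\epsilon)$ terms are absent when $J_a$ contains no large entry. For each $a$ this has conditional probability $1-O(n^{-\nu})$.

Call $a$ *regular* if both errors in (8) have norm at most $\delta^2$. For small $\delta$, all $a$ are regular with probability tending to one. Put
$$N_a(t)=C_a+s_at\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
For regular $a$, the quadratic $\det N_a(t)$ has one root $t_a^*=x+O(\delta^2)$ and another near $-x$. For other $a$ set $t_a^*=x$. Define
$$D_a=\sqrt n(t_a-t_a^*),\qquad r_a=\min(|D_a|,\delta\sqrt n/2).$$
For regular $a$, there is a bounded matrix $P_a$, determined by $\mathcal F$ and $J_a$, such that
$$\big(\sqrt nN_a(t_a)\big)^{-1}=P_a/D_a+O(n^{-1/2}).\tag{9}$$

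Given $\mathcal F$ and all the $r_a$, the pairs $(J_a,t_a)$ remain independent. By C3, the density $\varphi_a$ is $(1+O(\delta))/(2\delta)$. The conditional law of $J_a$ therefore has bounded density with respect to its law given $\mathcal F$, and (7) remains valid. Moreover,
$$\big|\mathbb E[D_a^{-1}\mid\mathcal F,J_a,r_a]\big|\le Cn^{-1/2}.\tag{10}$$
Indeed, if $r_a<\delta\sqrt n/2$, the probabilities of the two signs of $D_a$ differ by $O(r_a/\sqrt n)$. Otherwise $|D_a^{-1}|\le2/(\delta\sqrt n)$, and the conditional law of $D_a$ is within $O(\delta)$ in total variation of a symmetric law.

**Step 4: restoring the nearest outliers.** Number the resonant entries by increasing $r_a$, breaking ties by position. Let $k$ be the number with $r_a\le K$.

Given $\mathcal F$ and $J_a$, the density of $D_a$ is $n^{-1/2}\varphi_a(t_a^*+D/\sqrt n)$. By (8), $t_a^*\to x$ in probability. On $\{|D_a|\le K\}$, the joint law of $(D_a,J_a)$ is therefore within $o(n^{-1/2})$ in total variation of the product of $n^{-1/2}\varphi_a(x)\,dD$ and the law of $J_a$.

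The number of resonant entries of sign $s$ is $\beta\sqrt n\int_{x-\delta}^{x+\delta}f_n(st)\,dt+o(\sqrt n)$, and their positions are uniformly distributed. By Poisson approximation and A4, the points
$$(D_a,s_a,\sqrt n\tilde u_{i_a},\sqrt n\tilde v_{j_a}),\qquad a\le k,$$
converge to those in Definition 2. Up to $o(1)$ in total variation, the selection does not affect the other entries of their rows and columns.

Let $E_a$ consist of the two coordinate vectors at the sites of $a$. Choose $q_a\in\ker N_a(t_a^*)$, with positive first coordinate, so that $\phi_a=(E_a-\Gamma J_a)q_a$ is a unit vector. By (8) and (1),
$$q_a=(c,s_a\tilde c)^\top/\sqrt2+o(1).$$
Put $\Phi=(\psi,\phi_1,\dots,\phi_k)$ and $H_{n,K}=\sqrt n\,\Phi^\top(\mathcal Y-\theta)\Phi$. Its entries are $H_{00}=0$, $H_{aa}=c\tilde cD_a+o(1)$ and
$$H_{0a}=\sqrt n\,\psi^\top J_aq_a,\qquad H_{ab}=\sqrt n\,q_a^\top\big(E_a^\top\mathcal YE_b-J_a^\top\Gamma J_b\big)q_b .$$

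To find their limits, split each vector into its row-site half and its column-site half. By (7), the halves of $\psi,\Gamma J_1q_1,\dots,\Gamma J_kq_k$ are asymptotically orthogonal, and each $\Gamma J_bq_b$ is asymptotically orthogonal to the signal vectors. In particular, $\Phi^\top\Phi=I+o(1)$. Since $p>2$, a union bound also gives $\|\Gamma J_bq_b\|_\infty\to0$.

Each $\phi_b$ is an approximate eigenvector, with eigenvalue $\rho\ne0$, of the dilation with these $k$ outliers restored. Its two halves thus have asymptotically equal norm. Hence the halves of $\Gamma J_bq_b$ have squared norms tending to $(1-c^2)/2$ and $(1-\tilde c^2)/2$.

Now reveal $J_1,\dots,J_k$ in order.

- The part of $J_a$ coming from $X$ contributes $\frac12xc\tilde c(\mathsf u_a+s_a\mathsf v_a)$ to the limit of $H_{0a}$, and nothing to that of $H_{ab}$. The part coming from $A\odot X-X$ has negligible mean and variance.
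- By Lyapunov's central limit theorem, the part coming from $B$ contributes independent centered Gaussians. Their variances are $\sigma^2(c^2+\tilde c^2)/4$ for $H_{0a}$ and $\sigma^2[c^2(1-\tilde c^2)+\tilde c^2(1-c^2)]/4$ for $H_{ab}$, $b<a$.
- The entries $Y_{i_aj_b}$ and $Y_{i_bj_a}$ independently contribute $\frac12c\tilde c(s_b\xi_{ab}+s_a\xi_{ba})$.

Therefore $H_{n,K}\Rightarrow\mathbb H_K$.

Put $z=\theta+iM/\sqrt n$. Let $G_a$ be the resolvent at $z$ of the matrix with outliers $1,\dots,a$ restored, padded with zeros, and set
$$\Xi_a=n^{-1/2}(G_a-\Gamma_z).$$
Taking the Schur complement onto $\psi$ and the $2k$ restored sites gives
$$\Xi_k=F(\sqrt nN+N')^{-1}F^\top,$$
where $F=(\psi,E_1-\Gamma_zJ_1,\dots,E_k-\Gamma_zJ_k)$, $N=0\oplus\bigoplus_aN_a(t_a^*)$, and $N'=O_P(1)$ by (7).

The kernel of $N$ is the range of $q=1\oplus\bigoplus_aq_a$, and its other eigenvalues are bounded away from zero. The identity $\Gamma_z-\Gamma=(z-\theta)\Gamma\Gamma_z$ gives $q^\top N'q=H_{n,K}-iM+o(1)$, which has a bounded inverse. Hence
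$$\Xi_k=\Phi(H_{n,K}-iM)^{-1}\Phi^\top+o(1).\tag{11}$$
All ranks here are $O_P(1)$, so (11) also holds in nuclear norm. We orthonormalize $\Phi$, keeping its first column, at a further cost of $o(1)$.

**Step 5: the remaining outliers have little effect.** Their individual effects have size $1/r_a$, which is not summable uniformly in $n$. We use the cancellation in (10).

Choose $\gamma\in(0,1/3)$ with $(1-2\gamma)p/2\ge1+\gamma$, and put
$$e_a=n^{-1/2}+r_a^{-1-\gamma},\qquad \mathcal R=\sum_{a>k}\mu_a^pe_a .$$
Before ordering, each $r_a$ has conditional density at most $C/(\delta\sqrt n)$ below its cap. So (6) gives, for large $n$,
$$\mathbb E\mathcal R\le C(\delta+K^{-\gamma}).\tag{12}$$
Fix a large number $b_0$. By (11) and Lemma 3, the bounds
$$\|\Xi_k\|_F\le b_0,\qquad\|\Xi_k\|_*\le K^\gamma/2\tag{13}$$
fail with probability at most $Cb_0^{-2}+CK^{-\gamma}\log K+o(1)$.

Condition on $\mathcal F$, on all $r_a$, and on the matrix with $k$ outliers restored, and assume (13). Constants denoted $C'$ may depend on $b_0$.

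For $a>k$, let $W_a$ be $\sqrt n$ times the two new columns, restricted to the sites already present. The Schur complement formula reads
$$\Xi_a-\Xi_{a-1}=F_a\big(\sqrt nN_a(t_a)-\Theta_a\big)^{-1}F_a^\top,$$
where
$$F_a=E_a-\Gamma_zJ_a-\Xi_{a-1}W_a,\qquad \Theta_a=iM(I+J_a^\top\Gamma\Gamma_zJ_a)+W_a^\top\Xi_{a-1}W_a .$$
Put $\omega_a=\|F_a\|^2+M^2\sum_{j\le1}\|\phi_j^\top F_a\|^2$. For regular $a$ we have $\|\Gamma_zJ_a\|\le\|\Gamma J_a\|\le C$. Also
$$\phi_j^\top F_a=-(n^{-1/2}G_{a-1}\phi_j)^\top W_a,\qquad \|n^{-1/2}G_{a-1}\|\le1/M .$$

Consider the conditions
$$\|\Xi_{a-1}\|_F\le b_0+1,\qquad\|\Xi_{a-1}\|_*\le r_a^\gamma,\tag{14}$$
$$\omega_a+\|W_a^\top\Xi_{a-1}W_a\|\le r_a^{1-\gamma}.\tag{15}$$
Suppose that the past satisfies (14). By (7), $\mathbb E[\omega_a^{p/2};a\text{ regular}]\le C'\mu_a^p$. By (7) and Markov's inequality, the probability that $a$ is regular and violates (15) is at most
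$$C'\mu_a^pr_a^{-(1-2\gamma)p/2}\le C'\mu_a^pe_a .$$

Let $\chi_a$ be the indicator that $a$ is regular and that (14) and (15) hold. It is determined by the past and $W_a$. When $\chi_a=1$, we have $\|\Theta_a\|\le Cr_a^{1-\gamma}$, because $M\le K^{2/3}$. For large $K$, (9) and a Neumann series give
$$\big(\sqrt nN_a(t_a)-\Theta_a\big)^{-1}=P_a/D_a+O(e_a).$$
By (10), we then have
$$\Xi_a-\Xi_{a-1}=\mathsf M_a+F_a\,O(e_a)\,F_a^\top,\qquad \mathsf M_a=\chi_aF_aP_aF_a^\top\big(D_a^{-1}-\mathbb E[D_a^{-1}\mid\mathcal F,J_a,r_a]\big).\tag{16}$$
The $\mathsf M_a$ are martingale differences. We measure them in the Hilbert norm
$$\|\Xi\|_\sharp^2=\|\Xi\|_F^2+M^4\sum_{j\le1}|\phi_j^\top\Xi\phi_j|^2 .$$
By (15), $\|\mathsf M_a\|_\sharp^2\le C\chi_a\omega_a^2r_a^{-2}\le C\chi_a\omega_ae_a$. The error term in (16) has $\sharp$-norm at most $C\omega_ae_a$. Furthermore, $\mathbb E\sum_{a>k}\chi_a\omega_ae_a\le C'\mathcal R$.

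Let $\tau'>0$ be small. By the inequalities of Doob and Markov, the following hold outside an event of conditional probability at most $C'\mathcal R/\tau'^2$:

- no regular $a$ satisfies (14) and violates (15);
- all partial sums of the $\mathsf M_a$ have $\sharp$-norm at most $\tau'$;
- $\sum_{a>k}\chi_a\omega_ae_a\le\tau'$.

Assume these statements and that all $a$ are regular. We show by induction that every $\chi_a$ equals one. If $\chi_b=1$ for $k<b<a$, then (16) gives $\|\Xi_{a-1}-\Xi_k\|_\sharp\le C\tau'$. Since $r_b\le r_a$, we also have
$$\|\Xi_{a-1}\|_*\le\frac{K^\gamma}2+C\sum_{k<b<a}\frac{\omega_b}{r_b}\le\frac{K^\gamma}2+Cr_a^\gamma\sum_{k<b<a}\omega_be_b\le r_a^\gamma .$$
Thus (14) holds, then (15) holds, and $\chi_a=1$.

After the last outlier is restored, the resulting matrix $\Xi$ therefore satisfies $\|\Xi-\Xi_k\|_\sharp\le C\tau'$. It equals $(\mathcal H-iM)^{-1}+o(1)$ in operator norm, since $\|\Gamma_z\|=O_P(1)$. By (12) and (13), the total probability of the excluded events is at most
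$$Cb_0^{-2}+CK^{-\gamma}\log K+C'\tau'^{-2}(\delta+K^{-\gamma})+o(1).$$
Choose $\tau'$ small and $b_0$ large in terms of $\tau$, and then $K$ large and $\delta$ small. Together with (11), this proves Lemma 4. ∎

## 7 Conclusions

A single correction term keeps singular value shrinkage optimal under heavy tails and gross outliers. At the critical level of order $\sqrt n$ outliers, the optimal coefficients are random fractions of the classical one, and their law determines the optimal loss.

This loss is the exact price of computing the SVD before treating the outliers. Indeed, the proof of Theorem 1 shows that $Y-\widehat O=X+Z+o(1)$ in norm, so the classical formulas apply to the trimmed matrix.

Our limits hold in probability, in law or in mean, whereas those of [1] are almost sure. We have not found a closed form for $\mathbb E\|\mathbf w^{(l)}\|_2^2$ when $\sigma>0$, and we do not determine the joint law of the weights of different components.
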